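# Tight Mistake Bounds for Learning Binary Relations by Row Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the on-line prediction of an $n\times m$ binary matrix with at most $k$ distinct rows. A row-filter algorithm predicts an entry from the rows that are known in its column and have never disagreed with its row. Goldman, Rivest and Schapire showed that a majority vote of these rows makes at most $km+n\sqrt{(k-1)m}$ mistakes. They left open the dependence on $k$ of the best row-filter algorithm.

We prove that the majority vote is optimal in this class up to an absolute constant factor, for all $n$, $m$ and $k\ge2$. If $k$ is even and both $m/k$ and $n^2/(km)$ tend to infinity, we also determine the constant. The best deterministic bound is then $(1+o(1))n\sqrt{(k-1)m}$, and the best randomized bound is half of this. For fixed even $k$ and $m^{1/2}\ll n\ll m^{3/4}$, the randomized bound is unchanged when the algorithm may also read the queried row.

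Finally, for a random query sequence, we show that copying a random consistent row makes $O(km+n\ln k+n\sqrt{H\ln k})$ expected mistakes, where $H$ bounds the Hamming distance between rows. For $H\ge2$, neither of the last two terms can be improved for this algorithm.

**Keywords:** Binary Relations, Mistake-Bounded Learning, Row-Filter Algorithms, Lower Bounds, Induced Matchings

## 1 Introduction

A natural way to guess a missing entry of a table is to consult similar rows. To predict whether a reader will like a book, for example, one can poll those readers of the book who have never disagreed with her. In this paper we determine how well methods of this kind can perform.

Goldman, Rivest and Schapire [4] formalized the problem as follows. The target is an $n\times m$ binary matrix with at most $k$ distinct rows. Its entries are presented one at a time, and the learner predicts each before seeing it. A *row-filter algorithm* discards the rows that are unknown in the queried column or are known to differ from the queried row. It may then apply any function to the remaining rows.

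The algorithm *ConsMajorityPredict* takes a majority vote of these rows, and makes at most $km+n\sqrt{(k-1)m}$ mistakes [4, Theorem 8]. The lower bound given for the class is $\Omega(km+(n-k)\lg k+\min\{n\sqrt m,m\sqrt n\})$ [4, Corollary 2]. Its last term comes from a projective plane and uses only two row types. The concluding section of [4] asks for a construction that takes $k$ into account.

There is reason to suspect that the factor $\sqrt k$ is too large. A weighted vote due to Warmuth, developed by Goldman and Warmuth [5], polls the same rows and makes only $O(km+n\sqrt{m\lg k})$ mistakes. It is not a row-filter algorithm, because its weights record earlier mistakes. Moreover, the strongest row-filter lower bound that we know of is $\Omega(n\sqrt{m\lg k})$, for sufficiently wide matrices. (We recall this as an unpublished result of W. Chen reported in [5], and have not seen its proof.) Later matrix-completion algorithms [6, 8] reach $O(k(n+m))$ mistakes, but they also lie outside the class.

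We prove that the factor $\sqrt k$ is necessary. For all $n$, $m$ and $k\ge2$, the best row-filter algorithm makes
$$\Theta\big(\min\{nm,\ km+n\sqrt{km}\}\big)$$
mistakes in the worst case. For even $k$, when $m/k$ and $n^2/(km)$ are large, every deterministic row-filter algorithm can be forced to make $(1-o(1))n\sqrt{(k-1)m}$ mistakes. Thus the bound of [4] has the right leading constant. In the same range, randomization saves exactly a factor of two. These lower bounds place no limit on computation.

The difficulty is to make one column serve many row types at once. We arrange $k/2$ contests in each column, each between two types. We order the contests so that the rows left in a column by earlier contests are always filtered out. The schedule resembles the decompositions of nearly complete graphs into induced matchings due to Alon, Moitra and Sudakov [1], and the ordered Ruzsa–Szemerédi graphs of Behnezhad and Ghafari [2]. We order single edges rather than whole matchings, which permits an elementary construction.

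The definition in [4] does not give the prediction function the queried row itself, and one might expect the lower bound to depend on this omission. We therefore also study *row-aware* algorithms, which may read that row. For fixed even $k$ and $m^{1/2}\ll n\ll m^{3/4}$, we prove that they still make $(\frac12-o(1))n\sqrt{(k-1)m}$ expected mistakes.

Finally, we consider a random query sequence. The algorithm *RandomConsistentPredict* is shown in [4, Theorem 10] to make $O(km+nk\sqrt H)$ expected mistakes, where $H$ bounds the Hamming distance between rows. We replace the second term by $n\ln k+n\sqrt{H\ln k}$, and give examples showing that this is tight for that algorithm when $H\ge2$.

Section 2 contains the definitions. Section 3 treats query sequences chosen by an adversary, and Section 4 treats random ones. Section 5 summarizes the bounds and lists open problems.

## 2 Learning Scenario and Filter Algorithms

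The target is an $n\times m$ binary matrix $M$. Each row has one of $k\ge2$ *types*, and rows of the same type are equal. A *query sequence* is an ordering of the entries. In each *trial* the learner predicts the next entry, after which that entry is *known*. Two rows are *consistent* if they agree in every column in which both are known.

When entry $(i,j)$ is queried, let $I$ be the set of rows that are known in column $j$ and consistent with row $i$. We consider two classes of algorithms.

- **Row-filter.** The probability of predicting 1 is a function of $j$, the set $I$, and all known entries of the rows in $I$.
- **Row-aware.** This probability may also depend on $i$ and on the known entries of row $i$.

We call the argument of the function the *view*. The function may depend on $n$, $m$ and $k$ in any way.

Let $\mathrm{DET}(n,m,k)$ be the least worst-case number of mistakes of a deterministic row-filter algorithm. Let $\mathrm{RAND}(n,m,k)$ and $\mathrm{RAND}^+(n,m,k)$ be the least worst-case expected numbers of mistakes of randomized row-filter and row-aware algorithms. The worst case is over targets and query sequences fixed in advance, so the adversary does not see the learner's coins. Clearly $\mathrm{RAND}^+\le\mathrm{RAND}\le\mathrm{DET}$.

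In the lower bounds we specify only an initial part of the query sequence. The other entries may follow in any order.

## 3 Adversary-Directed Learning

We begin this section with the upper bounds to be matched. Next we show how to force mistakes on two groups of rows, and then how to make many such pairs of groups share columns. Finally, we extend the lower bound to row-aware algorithms.

### 3.1 Upper Bounds

Let $n_0$ and $n_1$ be the numbers of rows of $I$ with values 0 and 1 in column $j$. Put
$$\lambda=\frac kn\sqrt{\frac m{k-1}}.$$
The algorithm *SoftMajorityPredict* predicts 1 with probability $\frac12(1+\lambda(n_1-n_0))$, truncated to $[0,1]$. The first bound below is from [4]. We include it because one calculation gives both.

**Theorem 1** *ConsMajorityPredict, with any rule for ties, makes at most $km+n\sqrt{(k-1)m}$ mistakes. The expected number of mistakes of SoftMajorityPredict is at most half of this quantity.*

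**Proof:** In a given trial, suppose that $a$ rows of $I$ have the correct value and $b$ have the wrong value. Write $x_+=\max\{x,0\}$, and charge the trial $(1-\lambda a)_++\lambda b$. The majority vote errs only if $b\ge a$, and then the charge is at least 1. The soft vote errs with probability at most $\frac12(1+\lambda(b-a))_+$, which is at most half the charge.

The trial makes $b$ new pairs of rows inconsistent. At most $\frac{k-1}{2k}n^2$ pairs of rows have different types, so this number bounds the sum of $b$ over all trials. In the $r$th trial involving a given type and a given column, we have $a\ge r-1$. The total charge is therefore at most
$$km\Big(1+\frac1{2\lambda}\Big)+\lambda\,\frac{k-1}{2k}\,n^2=km+n\sqrt{(k-1)m}.\qquad\blacksquare$$

### 3.2 Special Case: Two Groups of Rows

Fix a row-filter algorithm. Call a trial *hard* if the algorithm errs on it with probability at least $1/2$. A deterministic algorithm errs on every hard trial.

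As in [4, Theorem 9], we obtain a hard trial from two unknown entries that have the same view and opposite values: one of the two must be hard. We replace the projective plane of that proof by a greedy packing, which adapts to the algorithm's predictions.

**Lemma 1** *For every $\delta>0$ there is a constant $C_0$ with the following property. Let $X$ be a set of $N$ rows of one type and $Y$ a set of $N$ rows of another. Let $J$ be a set of $\ell$ columns in which these types differ, where $\ell\ge C_0$ and $N\ge C_0\sqrt\ell$. Suppose that*

1. *any two rows of $X\cup Y$ are consistent, and*
2. *every row with a known entry in $J$ is inconsistent with every row of $X\cup Y$.*

*Then the entries of $(X\cup Y)\times J$ can be presented in an order that has at least $(1-\delta)\,2N\sqrt\ell$ hard trials.*

**Proof:** By condition 2, none of these entries is known. Choose an integer $t\ge2$ with $(t^2-1)/(t+2)^2\ge1-\delta$, and put
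$$Q=\lceil(t+1)\sqrt\ell\,\rceil,\qquad b=\lfloor N/Q\rfloor.$$
Form $Q$ disjoint *blocks* of $b$ rows in $X$, and likewise in $Y$. A pair consisting of an $X$-block and a $Y$-block is *fresh* if no column of $J$ has known entries in both blocks. The rows in a fresh pair are mutually consistent.

We treat the columns of $J$ one at a time, and each will destroy at most $t^2$ fresh pairs. Hence the number of fresh pairs is always at least
$$Q^2-t^2\ell\ge Q^2/(t+1).$$
By the Kővári–Sós–Turán theorem [7], a bipartite graph with $Q$ vertices on each side and no $K_{r,r}$ has $O_r(Q^{2-1/r})$ edges. So if $C_0$ is large enough, we can begin each column $j$ by choosing $2t$ blocks of $X$ and $2t$ blocks of $Y$ such that all pairs between them are fresh. List the chosen rows of $X$ block by block, and do the same for $Y$.

Let $x$ and $y$ be the first rows of the two lists that are unknown in column $j$. Each is consistent with every listed row. Each is inconsistent with every unlisted row known in column $j$, by condition 2. Thus $(x,j)$ and $(y,j)$ have the same view. Their values are opposite, so we can present one that is hard.

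Do this $2(t-1)b$ times; neither list is exhausted. The presented rows form initial segments of the two lists, so they meet at most $2t$ blocks in all. At most $t^2$ fresh pairs are therefore destroyed, as promised.

If $C_0\ge(t+2)^2$, then
$$b\ge\frac N{(t+2)\sqrt\ell}-1\ge\frac{(t+1)N}{(t+2)^2\sqrt\ell}.$$
We have thus obtained $2(t-1)b\ell\ge(1-\delta)2N\sqrt\ell$ hard trials. After the last column, present the rest of $(X\cup Y)\times J$ in any order. ∎

### 3.3 Row-Filter Algorithms for Arbitrary $k$

We now prove the main lower bound. The constant $C$ in it does not depend on $k$.

**Theorem 2** *For every $\epsilon>0$ there is a constant $C$ such that, for all even $k\ge2$, all $m\ge Ck$ and all $n\ge C\sqrt{km}$,*
$$\mathrm{DET}(n,m,k)\ge(1-\epsilon)\,n\sqrt{(k-1)m},\qquad \mathrm{RAND}(n,m,k)\ge\frac{1-\epsilon}2\,n\sqrt{(k-1)m}.$$

**Proof:** We divide the rows of each type into groups, and apply Lemma 1 to almost every pair of groups of different types. Each set of columns will be used by $k/2$ pairs. The following schedule ensures that these pairs do not interfere.

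**Lemma 2** *Let $k$ be even and $w\ge3$. Suppose there are $w^2$ groups of each type, and put*
$$B=w(w-1)(w-2)^2(k-1).$$
*There are $B$ disjoint sets of pairs of groups, called matchings, whose members we call scheduled pairs. Each scheduled pair $e$ has a time $\tau(e)\in\{1,\dots,w^3k\}$, and the following hold.*

*(a) Each matching has $k/2$ pairs, which together contain exactly one group of each type.*

*(b) Distinct pairs with the same time have no group in common and lie in different matchings.*

*(c) Suppose $e'$ and $e$ lie in one matching and $\tau(e')<\tau(e)$. Then every scheduled pair consisting of one group of $e'$ and one group of $e$ has time less than $\tau(e)$.*

**Proof:** Number the types $0,\dots,k-1$. We start from the usual round-robin tournament on the types. For $0\le c\le k-2$, let $F_c$ be the union of three parts:

- $F_c^0$ consists of the pairs $(u,v)$ with $u<v\le k-2$ and $u+v=c$.
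- $F_c^1$ consists of the pairs $(u,v)$ with $u<v\le k-2$ and $u+v=c+k-1$.
- $F_c^2$ consists of the pair $(u,k-1)$, where $u\le k-2$ and $2u\equiv c\pmod{k-1}$.

Since $k-1$ is odd, $F_c$ contains each type exactly once. Take also the $k-1$ sets obtained by reversing all the pairs of an $F_c$. The resulting $2(k-1)$ sets $F=F^0\cup F^1\cup F^2$ partition the ordered pairs of distinct types. On each part $F^r$ the sum $u+v$ is constant.

Name the groups $(\omega,g,u)$, where $\omega\in\{1,\dots,w\}$ is a *window*, $g\in\{0,\dots,w-1\}$, and $u$ is the type. For each choice of windows $\omega<\omega'$, of numbers $0\le g,g'\le w-3$, and of a set $F$, form the matching
$$\Big\{\,\{(\omega,g+r,u),\ (\omega',g'+r,v)\}\ :\ r\in\{0,1,2\},\ (u,v)\in F^r\Big\}.$$
There are $B$ such matchings, and they satisfy (a). They are disjoint, because $(u,v)$ determines $F$ and $r$, after which the pair determines $g$ and $g'$.

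Number the pairs of windows from $0$ to $\binom w2-1$. Consider a scheduled pair $\{(\omega,h,u),(\omega',h',v)\}$ with $\omega<\omega'$, and let $p$ be the number of its pair of windows. Define
$$\alpha=kh+u,\qquad \beta=kh'+(k-1-v),\qquad \tau=2wkp+1+\alpha+\beta.$$
Given the windows, $\alpha$ identifies the first group and $\beta$ the second. Both lie between $0$ and $wk-1$. So $\tau\le w^3k$, and $\tau$ determines $p$ and $\alpha+\beta$.

Along a matching, $\alpha$ and $\beta$ increase strictly together. Within one part this holds because $v$ decreases as $u$ increases. Between parts it holds because $h$ and $h'$ both increase.

Two distinct pairs with the same time have the same windows, and one has the larger $\alpha$ while the other has the larger $\beta$. This gives (b). A scheduled pair as in (c) joins different windows, so it takes its $\alpha$ from one of $e',e$ and its $\beta$ from the other. Its time is therefore less than $\tau(e)$. ∎

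We now construct the target. Assume $\epsilon<1$ and let $\delta=\epsilon/4$. Choose $w$, depending only on $\delta$, such that $B\ge(1-\delta)^2w^4(k-1)$. Put
$$N=\Big\lfloor\frac n{w^2k}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{m-w^2k}B\Big\rfloor.$$
Since $k\le B\le w^4k$, a sufficiently large $C$, depending only on $\delta$, ensures that
$$N\ge(1-\delta)\frac n{w^2k},\qquad \ell\ge(1-\delta)^2\frac mB,\qquad \ell\ge C_0,\qquad N\ge C_0\sqrt\ell.$$

Give each group $N$ rows. Give each matching its own *bundle* of $\ell$ columns, in which the two types of each of its pairs have opposite values. This is possible by (a). Give each group one *setup column*, which is 1 on the type of that group and 0 on all other types. Leftover rows have type 0, and leftover columns are zero.

Call two groups *separated* if every row of one is inconsistent with every row of the other. The adversary begins with the setup columns. It presents the setup column of a group $X$ on the rows of $X$, and on the rows of every group of another type that does not form a scheduled pair with $X$.

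The adversary then *plays* the scheduled pairs in order of time. To play a pair, it applies Lemma 1 to the two groups and the bundle of their matching. We maintain the following invariant:

> Two groups of different types are separated if their pair is unscheduled or has been played. Otherwise all their rows are mutually consistent.

The setup columns establish the invariant. Suppose it holds when $e=\{X,Y\}$ is about to be played. Condition 1 of Lemma 1 is immediate.

For condition 2, consider a row that is known in the bundle. It belongs to a group $Z$ of a previously played pair $e'$ of the same matching, and $\tau(e')<\tau(e)$ by (b). By (a), the type of $Z$ differs from those of $X$ and $Y$. By (c), each of $\{Z,X\}$ and $\{Z,Y\}$ is unscheduled or has been played. So $Z$ is separated from both $X$ and $Y$, and condition 2 holds. The play separates $X$ from $Y$ and creates no other new inconsistent pair of rows, so the invariant is preserved.

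There are $Bk/2$ scheduled pairs. The number of hard trials is therefore at least
$$\frac{Bk}2\,(1-\delta)\,2N\sqrt\ell\ \ge\ (1-\delta)^3\,\frac{n\sqrt{Bm}}{w^2}\ \ge\ (1-\delta)^4\,n\sqrt{(k-1)m}.$$
The query sequence depends on the algorithm's prediction probabilities but not on its coins. Both bounds follow. ∎

For odd $k$ we may use only $k-1$ of the types, which gives the same bounds with $\sqrt{k-2}$ in place of $\sqrt{k-1}$. If we ignore constant factors, all restrictions on the parameters disappear.

**Corollary 1** *For all $n,m\ge1$ and $k\ge2$, both $\mathrm{DET}(n,m,k)$ and $\mathrm{RAND}(n,m,k)$ are $\Theta(\min\{nm,\ km+n\sqrt{km}\})$, with absolute constants.*

**Proof:** The upper bound follows from Theorem 1. The stated minimum is at most $\mu_1+\mu_2$, where
$$\mu_1=\min\{nm,km\},\qquad \mu_2=\min\{nm,n\sqrt{km}\}.$$
Choosing $\min\{n,k\}$ rows at random, and making the others copies of the first, gives $\mathrm{RAND}\ge\mu_1/2$. Choosing one column at random, and making the others zero, gives $\mathrm{RAND}\ge n/2$.

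It remains to show that $\mathrm{RAND}=\Omega(\mu_2)$. Let $C\ge1$ be the constant of Theorem 2 for $\epsilon=1/2$. If $m<2C$, then $\mu_2\le2Cn$. If $n<C\sqrt{km}$, then $\mu_2\le C\mu_1$. Otherwise apply Theorem 2 with the largest even number of types not exceeding $\min\{k,m/C\}$. ∎

### 3.4 Row-Aware Algorithms

A row-aware algorithm can exploit the construction above, since the queried row shares many known columns with its own group. In this section we hide that information. We use lines over a finite field to keep the overlaps small. We then mask them by presenting random entries of constant columns. Hiding a small change in a count under binomial noise is a familiar device in differential privacy [3].

**Theorem 3** *Fix an even $k\ge2$. If $m\to\infty$, $n/m^{1/2}\to\infty$ and $n/m^{3/4}\to0$, then*
$$\mathrm{RAND}^+(n,m,k)=\big(\tfrac12+o(1)\big)\,n\sqrt{(k-1)m}.$$

**Proof:** The upper bound follows from Theorem 1, since $km=o(n\sqrt m)$. For the lower bound we give a distribution on targets and query sequences that does not depend on the algorithm.

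Fix $w$ and take the schedule of Lemma 2. The number of unscheduled pairs of groups of different types is
$$U=\binom k2w^4-\frac{Bk}2=O(k^2w^3).$$
Make each of these pairs a matching by itself. Give them the times $1,\dots,U$, and add $U$ to all the other times. Properties (b) and (c) still hold, and now every pair of groups of different types is scheduled. We call the $T=U+w^3k$ times *rounds*.

We use one bundle for each matching, one *idle bundle* for each round, and one *cover bundle*. This makes $B'=B+U+T+1$ bundles. Let $q$ be the largest prime with $B'q^2\le m$, and let $s=\lfloor n/(w^2kq)\rfloor$. The prime number theorem and our hypotheses give
$$q=(1-o(1))\sqrt{m/B'},\qquad s\to\infty,\qquad s^2/q\to0.$$

Each group has $sq$ rows and each bundle has $q^2$ columns. In the bundle of a matching, the two types of each pair have opposite values, and any other types have value 0. All remaining columns are zero, and leftover rows have type 0. Identify the columns of each bundle with the nonvertical lines of $\mathbb F_q^2$. Fix disjoint sets $S_0,S_1\subseteq\mathbb F_q$ of size $s$, called *sides*.

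The adversary first presents each entry of the cover bundle independently with probability $\rho=1/(4s)$. It then proceeds as follows in each round $\tau$.

1. The two groups of each pair with time $\tau$ are assigned the bundle of its matching, one with side $S_0$ and the other with side $S_1$. Every other group is assigned the idle bundle of the round, with side $S_0$.
2. The rows of each group are placed on the points of $S\times\mathbb F_q$, where $S$ is its side, by a new independent uniformly random bijection. A row is *due* in the $q$ columns of its bundle whose lines contain its point.
3. The due entries of the idle groups are presented.
4. The pairs $\{X,Y\}$ with time $\tau$ are played in turn. The columns of the bundle are taken one at a time, sorted by slope. In each column, list the $s$ due rows of $X$ and the $s$ due rows of $Y$. While both lists are nonempty, a fair coin selects the list whose first row is presented and removed. We call these trials *contested*. The remaining due rows of the column are then presented.

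Finally, the target and the query sequence are *scrambled* before the session begins. The rows and columns are renamed by independent uniformly random permutations, and each column is complemented independently with probability $1/2$. The target still has at most $k$ types. We carry out the analysis in the unscrambled coordinates.

Each group is assigned any given bundle in at most one round. The idle and cover bundles create no inconsistencies. Two points with different first coordinates lie on exactly one nonvertical line. So in the play of $\{X,Y\}$, each row of $X$ meets each row of $Y$ in exactly one column, and the play separates the groups.

As in Theorem 2, induction using (b) and (c) shows that the rows of $X\cup Y$ are mutually consistent when their play begins. It also shows that they are inconsistent with all rows previously known in the bundle.

Consider a contested trial in column $j$, and call the first rows $x$ and $y$ of the two lists the *candidates*. By the preceding remarks, both candidates give the same set $I$, namely the rows of $X\cup Y$ already known in column $j$. In particular $|I|<2s$.

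The *pattern* of a column is the set of rows of $I$ known in it. The *profile* of a candidate is the vector $z=(z_P)_{P\subseteq I}$, where $z_P$ counts the columns of pattern $P$ in which the candidate is known.

**Lemma 3** *Fix $j$, $I$ and the known entries of the rows in $I$. Averaged over the scrambling, the probability of predicting 1 depends on the queried candidate only through its profile.*

**Proof:** Call a column other than $j$ *plain* if no two rows of $I$ are known to differ in it. A candidate is consistent with all of $I$. So it is known only in plain columns, and it agrees there with the known entries of $I$.

By complementing plain columns, we can make every entry of the view in these columns zero. A plain column is then described by its pattern and by whether the candidate is known in it. The number of plain columns with each description is determined by the fixed data and the profile.

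Hence two views with equal profiles are related by a renaming and complementation that leaves column $j$ unchanged. Composing the scrambling with this map does not change its distribution. ∎

**Lemma 4** *Condition on the placements of the current round and on the coins tossed before a contested trial. The algorithm errs in that trial with probability at least $\frac12-O(Ts^2/q)$.*

**Proof:** The conditioning determines $j$, $I$, $x$ and $y$. Write the two profiles as $t^x+\xi^x$ and $t^y+\xi^y$, where $\xi$ counts cover columns and $t$ counts all other columns. Let $c_P$ be the number of cover columns with pattern $P$.

Condition also, for the moment, on the earlier placements and on the cover entries of the rows in $I$. This fixes the known entries of $I$, the vectors $t^x$ and $t^y$, and the numbers $c_P$. Both $\xi^x$ and $\xi^y$ then have the law of a vector $\xi$ with independent coordinates $\xi_P\sim\mathrm{Bin}(c_P,\rho)$.

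Let $\Delta$ be the total variation distance between $t^x+\xi$ and $t^y+\xi$. A fair coin chooses between the candidates, whose values are opposite. By Lemma 3, the probability of a mistake is at least $(1-\Delta)/2$. We now remove the extra conditioning and bound the expectation of $\Delta$.

We first compare $t^x$ with $t^y$. Each row receives $q$ entries per round, and each point lies on one line of each slope. Thus the coordinates of $t^x$ and $t^y$ have the same sum. A column of the current bundle in which a candidate is known has empty pattern, since its line meets the line $j$ only at that candidate.

A candidate is also known in at most $Tq$ columns from earlier rounds. Fix such a round, the candidate's point in it, and a line through that point. Any group that has used the same bundle has $s$ of its $sq$ points on this line. The placements are uniform and independent. So a given row of $I$ is known in this column with probability at most $1/q$, and two given rows are both known in it with probability at most $1/q^2$.

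Let $\mathcal E$ be the event that $t^x_P+t^y_P>0$ for some $P$ with $|P|\ge2$. Let $K=\sum_{|P|=1}(t^x_P+t^y_P)$. Since $|I|<2s$, we obtain
$$\Pr[\mathcal E]\le4Ts^2/q,\qquad \mathbb E K\le4Ts.$$
Outside $\mathcal E$, the vectors $t^x$ and $t^y$ differ only in coordinates with $|P|\le1$. As their sums are equal, we then have $\|t^x-t^y\|_1\le2K$.

Next we bound the effect of shifting one such coordinate. The total variation distance between a unimodal law on the integers and its shift by 1 equals its largest atom. For $\mathrm{Bin}(c_P,\rho)$ this atom is $O\big((\rho(c_P+1))^{-1/2}\big)$. Moreover $c_P\sim\mathrm{Bin}(q^2,\pi_P)$, where
$$\pi_P=\rho^{|P|}(1-\rho)^{|I|-|P|}\ge\rho/2\qquad\text{for }|P|\le1.$$
Since $\mathbb E[1/(c_P+1)]\le1/(q^2\pi_P)$, Jensen's inequality shows that the largest atom has expectation $O(1/(\rho q))=O(s/q)$.

The numbers $c_P$ depend only on the cover entries, so they are independent of $t^x$ and $t^y$. The triangle inequality now gives
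$$\mathbb E\Delta\le\Pr[\mathcal E]+2\,\mathbb EK\cdot O(s/q)=O(Ts^2/q).\qquad\blacksquare$$

We can now count the mistakes. By the law of large numbers, each column of each play has $(2-o(1))s$ contested trials in expectation. There are at least $Bk/2$ plays, each with $q^2$ columns. Since $T$ is fixed, Lemma 4 shows that the expected number of mistakes is at least
$$\frac{Bk}2\,q^2\,(1-o(1))\,s=\big(\tfrac12-o(1)\big)\,n\sqrt m\cdot\frac B{w^2\sqrt{B'}}.$$
Some fixed target and query sequence attain at least this average. As $w\to\infty$, both $B/w^4$ and $B'/w^4$ tend to $k-1$, so the last factor tends to $\sqrt{k-1}$. Since $w$ was arbitrary, the theorem follows. ∎

## 4 Randomly-Directed Learning

In this section the query sequence is uniformly random. The algorithm *RandomConsistentPredict* of [4] copies the value of a uniformly random row of $I$, and tosses a fair coin if $I$ is empty. We first improve its mistake bound, and then give matching examples.

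We generate the query sequence by giving each entry an independent uniform arrival time in $[0,1]$.

**Theorem 4** *If any two rows differ in at most $H\ge1$ columns, then the expected number of mistakes of RandomConsistentPredict is at most*
$$2km+n\ln(3k)+2n\sqrt{H\ln(3k)}.$$

**Proof:** A type with at most two rows causes at most $2m$ mistakes. So fix a row $i$ whose type has $n_i\ge3$ rows.

For a query at time $p$, the set $I$ is empty with probability at most $(1-p)^{n_i-1}$. Such trials contribute at most $m/(2n_i)$ expected mistakes in row $i$, and hence at most $m/2$ for its type. The term $2km$ covers all the mistakes counted so far.

For the other trials, condition on the arrival times $p_1,\dots,p_m$ of row $i$. For a row $r$, let $d_r(p)$ be the number of columns $j$ with $p_j<p$ and $M_{rj}\ne M_{ij}$. Define
$$W_r(p)=(1-p)^{d_r(p)},\qquad Z(p)=n_i-2+\sum_{r\text{ of another type}}W_r(p),$$
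$$\gamma_j(p)=\frac1{Z(p)}\sum_{r:\,M_{rj}\ne M_{ij}}W_r(p).$$

When $(i,j)$ is queried at time $p=p_j$, the rows $r\ne i$ belong to $I$ independently, with probabilities $pW_r(p)$. Fix a row $r$ of another type. The number $S$ of members of $I$ other than $r$ has mean $\nu\ge pZ(p)$, and
$$\mathbb E\frac1{1+S}=\int_0^1\mathbb E[x^S]\,dx\le\int_0^1e^{-\nu(1-x)}\,dx\le\frac1\nu.$$
So $r$ is copied with probability at most $W_r(p)/Z(p)$. Hence a wrong value is copied with probability at most $\gamma_j(p_j)$.

Averaging over the arrival times, the expected number of such mistakes in row $i$ is at most $\int_0^1\phi(p)\,dp$, where
$$\phi(p)=\sum_j\mathbb E[\gamma_j(p)\mid p_j=p].$$
We bound $\phi$ in two ways.

First, $Z$ is nonincreasing, starts at $n-2$, and is never less than $n_i-2$. At time $p_j$ it is multiplied by $1-p_j\gamma_j(p_j)$. Taking logarithms and expectations gives
$$\int_0^1p\,\phi(p)\,dp\le\ln\frac{n-2}{n_i-2}\le\Lambda_i,\qquad\text{where }\Lambda_i=\ln\frac{3n}{n_i}.$$

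Second, $\gamma_j(p)$ depends only on the set of columns that arrive in row $i$ strictly before time $p$. Therefore
$$\mathbb E[\gamma_j(p)\mid p_j=p]=\mathbb E[\gamma_j(p)\mid p_j\ge p]\le\frac{\mathbb E[\gamma_j(p)]}{1-p}.$$
Since $\sum_j\gamma_j(p)\le H$, it follows that $\phi(p)\le H/(1-p)$.

For any $0<\theta\le1$, these two bounds give
$$\int_0^1\phi(p)\,dp\le\frac1\theta\int_0^1p\,\phi(p)\,dp+\int_0^\theta\Big(1-\frac p\theta\Big)\phi(p)\,dp\le\frac{\Lambda_i}\theta+H\theta.$$
With $\theta=\min\{1,\sqrt{\Lambda_i/H}\}$, this is at most $\Lambda_i+2\sqrt{H\Lambda_i}$.

Finally, define $n_i$ and $\Lambda_i$ in the same way for all rows. Since $\sum_i1/n_i\le k$, the average of the $\Lambda_i$ is at most $\ln(3k)$, by concavity. Summing over the rows and using concavity once more proves the theorem. ∎

**Theorem 5** *Let $k\ge2$, $H\ge2$ and $m\ge k\lfloor H/2\rfloor$. For every sufficiently large multiple $n$ of $k$, there is a target with $k$ types and row distances at most $H$ on which RandomConsistentPredict makes $\Omega(n\ln k+n\sqrt{H\ln k})$ expected mistakes. The implied constant is absolute.*

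**Proof:** Give each type $n/k$ rows and its own block of $h$ columns, where $h\le H/2$ is chosen below. A type has value 1 in its block and 0 elsewhere.

Fix a row $i$ and its arrival times. At time $p_j$, give each type the weight $W_r(p_j)$ of its rows, so that the type of row $i$ has weight 1. By the law of large numbers, as $n\to\infty$ the probability of a mistake at $(i,j)$ tends to the share of the total weight held by the types that are wrong in column $j$. By bounded convergence, it suffices to bound the expected sum of these shares from below.

**Case 1: $2\lfloor H/2\rfloor\ge\ln k$.** Take $h=\lfloor H/2\rfloor$, and let $\theta=\sqrt{(\ln k)/(8h)}\le1/2$. Consider a column in the block of row $i$ that arrives at a time $p\le\theta$. All other types are wrong in this column.

The average of the exponents $d_r(p)$ over these types has expectation at most $2hp$. So it is at most $4hp$ with probability at least $1/2$. In that event, convexity shows that their total weight is at least
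$$(k-1)(1-p)^{4hp}\ge(k-1)e^{-8hp^2}\ge\frac{k-1}k\ge\frac12,$$
and their share is at least $1/3$. The expected sum of the shares is therefore at least $h\theta/6=\sqrt{2h\ln k}/24$. In this case that is $\Omega(\ln k+\sqrt{H\ln k})$.

**Case 2: $2\lfloor H/2\rfloor<\ln k$.** Take $h=1$. Consider the column of another type, arriving at time $1-\eta$ with $\eta\ge k^{-1/2}$. Let $\sigma=\eta$ if the entry 1 of row $i$ has already arrived, and let $\sigma=1$ otherwise.

The wrong type has weight $\sigma$. The remaining $k-2$ other types have total weight $\sigma V$, where each contributes 1 to $V$ with probability $\eta$ and contributes $\eta$ otherwise. Thus $\mathbb EV\le2k\eta$. By Jensen's inequality, the expected share of the wrong type is at least
$$\mathbb E\,\frac1{1/\eta+1+V}\ge\frac1{4k\eta}.$$
Integrating over $\eta$ and summing over the $k-1$ columns gives at least $(\ln k)/16$. In this case $\sqrt{H\ln k}=O(\ln k)$, which completes the proof. ∎

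## 5 Conclusions and Open Problems

We have determined the worst-case performance of row-filter algorithms as a function of all three parameters. Table 1 collects the bounds, with $L=n\sqrt{(k-1)m}$.

| Algorithms | Director | Lower Bound | Upper Bound | Range of Lower Bound |
|---|---|---|---|---|
| Row-filter | Adversary | $\Omega(\min\{nm,\,km+L\})$ | $\min\{nm,\,km+L\}$ [4] | all $n$, $m$ and $k\ge2$ |
| Deterministic row-filter | Adversary | $(1-o(1))L$ | $km+L$ [4] | $k$ even, $m\gg k$, $n\gg\sqrt{km}$ |
| Randomized row-filter | Adversary | $(\frac12-o(1))L$ | $\frac12(km+L)$ | $k$ even, $m\gg k$, $n\gg\sqrt{km}$ |
| Randomized row-aware | Adversary | $(\frac12-o(1))L$ | $\frac12(km+L)$ | $k$ even and fixed, $m^{1/2}\ll n\ll m^{3/4}$ |
| *RandomConsistentPredict* | Random | $\Omega(n\ln k+n\sqrt{H\ln k})$ | $O(km+n\ln k+n\sqrt{H\ln k})$ | $H\ge2$, $m\ge k\lfloor H/2\rfloor$, $n$ a large multiple of $k$ |

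Table 1: Mistake bounds for filter algorithms.

The improvement from $\sqrt k$ to $\sqrt{\lg k}$ achieved by Warmuth's weighted vote cannot be obtained by any function of the filtered rows and the queried row. Under a random query sequence, on the other hand, simply copying one filtered row achieves it, apart from an additive $O(n\ln k)$.

Three questions remain. For odd $k$, the leading constant for deterministic row-filter algorithms lies between $\sqrt{k-2}$ and $\sqrt{k-1}$, and we do not know its value. For row-aware algorithms, our masking argument requires $n\ll m^{3/4}$, and such algorithms may do better on taller matrices. Finally, Theorem 5 concerns a single algorithm, and the best row-filter bound under a random query sequence is still unknown.
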